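# Tight Approximability of the Worst-Case LQR Cost over an Operator-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven robust control often describes an unknown linear system by an operator-norm ball of real matrices $[A,B]$ and judges a gain by its largest LQR cost on that ball. Whether a gain stabilizes the ball can be decided efficiently. Its largest cost, however, is usually estimated by gradient ascent or bounded by convex relaxation, with no guarantee on the ratio to the true value. We determine the best ratio attainable in polynomial time. For systems with $n$ states, we give a $36n$-approximation and prove that an $n^{1-\epsilon}$-approximation is NP-hard, even for identity weights and the nominal LQR gain. We then consider identity weights and gains that pass the small-gain test with margin $\eta$. Here the nominal cost is an $8/\eta$-approximation, while an $\eta^{-(1-\epsilon)}$-approximation is NP-hard, already for small constant $\eta$. The hardness arises because the worst-case cost counts the modes that one perturbation can bring to resonance together, and this count can encode the independence number of any graph.

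## 1 Introduction

A model learned from data is most useful when it comes with an error bar. Patel, Rayan and Tewari (2024) obtain one by conformal prediction: a ball in operator norm, centered at a predicted matrix $C=[A,B]$, that contains the true dynamics with a prescribed probability. They assess a gain $K$ by its largest LQR cost $\phi(K)$ on this ball. This number is the best cost certificate that follows from coverage alone.

Their algorithm, conformalized predict-then-control (CPC), starts at the nominal LQR gain and searches for the worst plant by projected gradient ascent before each update. Its analysis assumes that this search reaches a global maximizer. We ask how close to that maximum any efficient method can come.

There is reason to expect a good answer. The classical hardness results for robustness analysis rely on *structured* uncertainty, and the ball has no structure. Its stability question is settled by the real stability radius formula of Qiu et al. (1995). Instability, however, requires moving only one mode, whereas cost adds up over all modes. We show that this difference costs a factor of essentially $n$. The paper makes three contributions:

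- Giving a polynomial-time $36n$-approximation of $\phi(K)$ for every gain that stabilizes the ball, through an $\mathcal H_2$ counterpart of the Kreiss matrix theorem.
- Proving a dimension-free bound of $8/\eta$ on the ratio of worst-case to nominal cost, for identity weights and small-gain margin $\eta$.
- Showing that the exponents of both $n$ and $1/\eta$ are optimal unless P = NP, already at the first iterate of CPC.

## 2 Background

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\sigma_j$ the $j$-th largest singular value. A matrix is *stable* if its spectral radius is below one. A *$\gamma$-approximation* of $\phi>0$ is a number $\tau$ with $\tau\le\phi\le\gamma\tau$. Inputs are rational, and running times count bit operations.

### 2.1 Real Perturbations

For a complex vector $v$, let $\Gamma(v):=[\Re v,\Im v]^\top[\Re v,\Im v]\in\mathbb R^{2\times2}$. A real matrix $\Delta$ with $\|\Delta\|\le q$ and $\Delta v=w$ exists if and only if
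$$\Gamma(w)\preceq q^2\,\Gamma(v).\tag{1}$$
In that case $\Delta=[\Re w,\Im w][\Re v,\Im v]^{+}$ works and has rank at most two. This standard observation underlies the following formula.

**Theorem 2.1** (Qiu et al., 1995). *For a complex matrix $T$ and $s>0$, the matrix $I-\Delta T$ is invertible for every real $\Delta$ with $\|\Delta\|\le s$ if and only if $s\,\sigma_2(T_g)<1$ for some $g\in(0,1]$, where*
$$T_g:=\begin{bmatrix}\Re T&-g\,\Im T\\ g^{-1}\Im T&\Re T\end{bmatrix}.$$

### 2.2 Real Algebraic Computation

**Theorem 2.2** (Grigoriev and Pasechnik, 2005, Theorem 1.2). *Let $p$ be an integer polynomial of fixed degree in a fixed number $k$ of variables. Let $f_1,\dots,f_k$ be integer polynomials of degree at most two in any number of variables. In polynomial time one can decide whether $p(f_1,\dots,f_k)$ has a real zero and, if so, compute one with algebraic coordinates.*

**Theorem 2.3** (Basu, Pollack and Roy, 2006, Theorem 14.16). *A first-order formula over the reals with a fixed number of variables and of integer polynomials is equivalent to a quantifier-free formula whose degrees and coefficient bit-lengths are polynomial in those of the input.*

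### 2.3 Independent Sets

Let $\alpha(G)$ be the independence number of a graph $G$. If $G$ has $N$ vertices and $e$ edges, Turán's theorem gives $\alpha(G)\ge N^2/(2e+N)$. In particular, $\alpha(G)\ge N/(d+1)$ when all degrees are at most $d$.

**Theorem 2.4.** *(a)* (Håstad, 1999; Zuckerman, 2007) *For every $\epsilon>0$, approximating $\alpha(G)$ within $N^{1-\epsilon}$ is NP-hard. (b)* (Trevisan, 2001) *For every sufficiently large constant $d$, approximating $\alpha(G)$ within $d/2^{O(\sqrt{\log d})}$ is NP-hard on graphs of degree at most $d$.*

## 3 Methodology

We formulate the problem in Section 3.1, give the two approximation guarantees in Sections 3.2 and 3.3, and match them in Section 3.4. Full proofs are in the appendices.

### 3.1 Problem Formulation

We use the deterministic, discrete-time, infinite-horizon setting of CPC. Let $C=[A,B]\in\mathbb R^{n\times(n+m)}$, $u_t=-Kx_t$ and $W:=[I,\,-K^\top]^\top$, so that the nominal closed loop is $M:=CW$. Let $Q,R\succ0$ be the cost weights, let $X_0\succ0$ be the covariance of the centered initial state, and put $S:=Q+K^\top RK$. For a radius $\widehat q>0$, define
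$$J(K,\widehat C):=\sum_{t\ge0}\big\|S^{1/2}(\widehat CW)^tX_0^{1/2}\big\|_F^2,\qquad \phi(K):=\max_{\Delta\text{ real},\ \|\Delta\|\le\widehat q}J(K,C+\Delta).$$
The value $\phi(K)$ is finite exactly when $K$ is *universally stabilizing*, meaning that $M+\Delta W$ is stable throughout the ball.

An instance consists of $(C,\widehat q,K,Q,R,X_0)$. It has *unit weights* if $Q$, $R$ and $X_0$ are identity matrices. We write $K^*(C)$ for the nominal LQR gain.

### 3.2 Approximation Algorithm

The cost involves all frequencies at once. We compare it to a quantity that involves only one. For a stable $\widehat M\in\mathbb R^{n\times n}$, let
$$\beta(\widehat M):=\sup_{|\zeta|<1}\,(1-|\zeta|^2)\,\big\|S^{1/2}(I-\zeta\widehat M)^{-1}X_0^{1/2}\big\|^2 .$$

**Lemma 3.1** ($\mathcal H_2$ resolvent inequality). *For every stable $\widehat M$,*
$$\beta(\widehat M)\le\sum_{t\ge0}\big\|S^{1/2}\widehat M^tX_0^{1/2}\big\|_F^2\le18\,n\,\beta(\widehat M).$$

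A single factor of $n$ pays both for selecting one frequency and for passing from the Frobenius norm to the operator norm. The gain is that $\beta$ tests the perturbation on only one complex vector. By (1), its maximization over the ball then involves a fixed number of quadratic forms, and Theorem 2.2 applies.

**Theorem 3.2** (Dimension bound). *A polynomial-time algorithm decides whether $K$ is universally stabilizing. If it is, the algorithm returns a rational $\tau$ and a real algebraic $\Delta$, of rank at most two and norm at most $\widehat q$, such that*
$$\tau\le J(K,C+\Delta)\le\phi(K)\le36\,n\,\tau .$$

The radius may be arbitrarily close to the real stability radius, and it may exceed the radius at which the small-gain test fails.

### 3.3 Guarantees Under a Stability Margin

**Definition 3.3.** The gain $K$ has *margin* $\eta\in(0,1)$ if $M$ is stable and
$$\widehat q\,\max_{|\zeta|=1}\|W(I-\zeta M)^{-1}\|\le1-\eta .$$

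For example, $K^*(C)$ has margin $\eta$ whenever $\widehat q$ is at most $1-\eta$ times the Bauer–Fike radius of Patel et al. (2024), evaluated at the center of the ball. With unit weights, a Neumann series bounds $\phi(K)$ by $J(K,C)/\eta^2$. The correct exponent is one.

**Theorem 3.4** (Margin bound). *If the weights are unit and $K$ has margin $\eta$, then $K$ is universally stabilizing and*
$$J(K,C)\le\phi(K)\le\frac8\eta\,J(K,C).$$

When $K^*(C)$ has margin $\eta$, the optimal robust value $\min_K\phi(K)$ lies in the same interval, since it is at least $J(K^*(C),C)$. Robust synthesis then improves on the nominal gain by a factor of at most $8/\eta$.

### 3.4 Hardness of Approximation

**Theorem 3.5** (Matching lower bounds). *Fix $\epsilon\in(0,1)$, and consider instances with unit weights and $K=K^*(C)$.*

1. *For every rational $c\in(0,1]$, approximating $\phi(K)$ within $n^{c(1-\epsilon)}$ is NP-hard when $K$ is promised to have margin $n^{-c}$. In particular, the ratio $n^{1-\epsilon}$ is NP-hard.*
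2. *For every sufficiently small constant rational $\eta>0$, approximating $\phi(K)$ within $\eta^{-(1-\epsilon)}$ is NP-hard when $K$ is promised to have margin $\eta$.*

*Both statements hold with $B$ square and invertible. Both also hold with $B=0$, in which case they apply to $\min_K\phi(K)$ as well.*

Thus, unless P = NP, the best polynomial-time ratio for unit weights is $\min\{n,1/\eta\}^{1\pm o(1)}$ in these regimes. Every efficiently computable upper bound on $\phi$, including any convex relaxation solvable in polynomial time, is that conservative on some instances.

To see the idea, consider lightly damped modes with distinct frequencies, right eigenvectors $x_j$ and left eigenvectors $y_j$ of equal length. A contraction $V$ removes the most damping from mode $j$ when $Vx_j=y_j$. It can do so for a set of modes exactly when the Gram matrices of the $x_j$ and the $y_j$ agree on that set. We make them disagree precisely on the edges of a graph. The main work is to show that partly undamping many modes does no better, up to a constant, than fully undamping an independent set.

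**Proposition 3.6.** *For each integer $k\ge1$ there is a $d_0$ with the following property. Take a graph $G_0$ with $N_0$ vertices and degrees at most $d$, where $d\ge d_0$, a positive rational $\eta\le d^{-1-3/k}$, and an integer $n\ge6N_0$. In time polynomial in $n$ and the bit-length of $\eta$, one can construct a rational $\upsilon>0$ and an $n$-state instance with unit weights, in which $K=K^*(C)$ has margin $\eta$ and*
$$\tfrac13\,\alpha(G_0)\le\upsilon\,\phi(K)\le5\,\alpha(G_0).$$
*One may choose $B$ invertible or zero. In the latter case $K$ minimizes $\phi$.*

## 4 Related Works

Robustness analysis is NP-hard for structured real uncertainty (Poljak and Rohn, 1993; Braatz et al., 1994), and the real structured singular value is hard even to approximate (Fu, 1997). In those problems, stability or nonsingularity is itself the hard question. In our hard instances, the small-gain theorem certifies stability. Recent proofs that static output-feedback stabilization is NP-hard (Löfberg, 2026; Ahmadi et al., 2026) concern the search for a gain. Löfberg's reduction, like ours, places its gadgets at separated frequencies.

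Work on worst-case quadratic cost has mainly supplied upper bounds, through guaranteed-cost inequalities (Petersen and McFarlane, 1994) or multipliers (Feron, 1997; Paganini, 1999). The closest recent work is that of Couthures, Bianchin and Hendrickx (2026). They express a finite-horizon worst-case cost over spectral-norm balls as a rank-constrained semidefinite program, using Gram conditions such as (1). They bracket its value by a relaxation and gradient ascent, without an approximation ratio or a hardness result. For comparison, a convex *quadratic* form can be maximized over the operator-norm ball within a constant factor (Naor, Regev and Vidick, 2014; Briët, Regev and Saket, 2017). We know of no earlier polynomial-factor hardness for $\phi$, and no earlier polynomial-time ratio depending only on $n$.

Several of our tools have precedents. Lemma 3.1 is modeled on the Kreiss matrix theorem (Spijker, 1991), and $\beta$ is a discrete-time form of the resolvent quantity of Weiss (1991). Its proof uses weighted Hankel matrices in the manner of Peller (2003). What we need beyond the scalar theory is the matrix form, with the operator norm in $\beta$. Theorem 3.4 uses the phases of an accretive matrix (Wang et al., 2020). Encoding a graph in inner products goes back to Lovász (1979), and signing edges to reduce an adjacency norm follows Bilu and Linial (2006).

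## 5 Examples

### 5.1 Sharpness of the Inequalities

Take $C=0$, $K=0$ and unit weights. Then $J(K,C)=n$ and $\beta(M)=1$, so the order $n$ in Lemma 3.1 is necessary. For $\widehat q=1-\eta$, the gain has margin $\eta$ and $\phi(K)=n/(2\eta-\eta^2)$. The order $1/\eta$ in Theorem 3.4 is therefore necessary too.

### 5.2 Local Maxima of the Inner Problem

Applying our construction to a star gives an obstruction that needs no complexity assumption. A perturbation can make the central mode resonate, or all the leaf modes, but not both.

**Corollary 5.1.** *For every $n=6N$ with $N\ge3$, there is an instance with unit weights and universally stabilizing $K=K^*(C)$ in which $J(K,\cdot)$ has a local maximizer $\widehat C$ on the ball with*
$$\phi(K)\ge(n/12-1)\,J(K,\widehat C).$$

A local maximum of the inner problem of CPC can thus understate the worst-case cost by a factor of order $n$.

## 6 Discussion

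For an operator-norm ball, stability can be decided exactly in polynomial time, while cost can in general be certified only up to a factor of about $n$. With unit weights, a small-gain margin replaces $n$ by $1/\eta$.

These results have limits. The algorithm of Theorem 3.2 is not intended to be practical, and the hard instances have lightly damped modes and small radii. The lower bounds concern values, so they do not exclude finding a good gain without knowing its cost. It would be interesting to settle that search problem under a margin, and to treat the variant in which the initial state is also chosen adversarially.

## Appendix A: The $\mathcal H_2$ Resolvent Inequality

*Proof of Lemma 3.1.* Put $c_t:=S^{1/2}\widehat M^tX_0^{1/2}$, $F(\zeta):=\sum_tc_t\zeta^t$, $J:=\sum_t\|c_t\|_F^2$ and $\beta:=\beta(\widehat M)$. Cauchy–Schwarz gives $\|F(\zeta)\|^2\le J/(1-|\zeta|^2)$, which is the first inequality.

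For the second, let
$$a_j:=\binom{2j}{j}4^{-j},\qquad b_t:=\int_0^1s^t\sqrt{1-s}\,ds,$$
and define two block matrices indexed by $j,k\ge0$:
$$H_{jk}:=\sqrt{a_ja_k}\;c_{j+k},\qquad H'_{jk}:=\sqrt{(j+1)(k+1)}\;b_{j+k}\,c_{j+k}.$$

**Trace norm of $H$.** Since $\sum_ja_j\zeta^j=(1-\zeta)^{-1/2}$, we have $\sum_{j+k=t}a_ja_k=1$. Hence $\|H\|_F^2=J$. The factorization
$$H_{jk}=\big(\sqrt{a_j}\,S^{1/2}\widehat M^j\big)\big(\sqrt{a_k}\,\widehat M^kX_0^{1/2}\big)$$
shows that $H$ has rank at most $n$. Its trace norm is therefore at most $\sqrt{nJ}$.

**Operator norm of $H'$.** Let $dA$ be normalized area measure on the unit disc, for which the functions $\sqrt{j+1}\,\zeta^j$ are orthonormal. For finitely supported vector sequences $(u_j)$ and $(v_k)$, put $u(\zeta):=\sum_j\sqrt{j+1}\,u_j\zeta^j$, and define $v(\zeta)$ likewise. Integration in polar coordinates gives
$$\sum_{j,k}u_j^*H'_{jk}v_k=\int\sqrt{1-|\zeta|^2}\;u(\zeta)^*F(\zeta)\,v(\bar\zeta)\,dA .$$
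By Cauchy–Schwarz, $\|H'\|\le\sqrt\beta$.

**Pairing.** Trace duality now yields
$$\sum_t\theta_t\|c_t\|_F^2=\operatorname{tr}(H^*H')\le\sqrt{nJ\beta},\qquad \theta_t:=b_t\sum_{j+k=t}\sqrt{a_ja_k(j+1)(k+1)} .$$
It suffices to prove $\theta_t\ge\sqrt2/6$. Put $\ell:=t+2$. Log-convexity of Euler's gamma function gives $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, and hence
$$a_j=\frac{\Gamma(j+\frac12)}{\sqrt\pi\,\Gamma(j+1)}\ge\frac1{\sqrt{\pi(j+1)}},\qquad b_t=\frac{\sqrt\pi\,\Gamma(t+1)}{2\,\Gamma(t+\frac52)}\ge\frac{\sqrt\pi}{2(\ell-1)\sqrt\ell}.$$
Using $s^{1/4}\ge2\sqrt2\,s$ on $[0,\frac14]$, we obtain
$$\theta_t\ge\frac1{2(\ell-1)}\sum_{i=1}^{\ell-1}\Big(\frac{i(\ell-i)}{\ell^2}\Big)^{1/4}\ge\frac{\sqrt2}{\ell-1}\cdot\frac{\ell^2-1}{6\ell}\ge\frac{\sqrt2}6 .$$
Thus $J\le18n\beta$. ∎

## Appendix B: Approximation Algorithm Analysis

For universally stabilizing $K$, let $\beta^*:=\sup_{\|\Delta\|\le\widehat q}\beta(M+\Delta W)$. We first bound the range over which the algorithm must search. Here "poly" denotes a polynomial in the input length.

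**Lemma B.1.** *If $K$ is universally stabilizing, then $\beta^*\le2^{\mathrm{poly}}$.*

*Proof.* Let $r$ be the least norm of a real $\Delta$ for which $M+\Delta W$ is not stable. It is finite and attained, so $r>\widehat q$. With $T(\zeta):=\zeta W(I-\zeta M)^{-1}$, we have
$$I-\zeta(M+\Delta W)=(I-\Delta T(\zeta))(I-\zeta M).\tag{2}$$
Let $s>0$. By continuity of eigenvalues and Theorem 2.1, $s<r$ holds exactly when every $\zeta$ on the unit circle admits a $g\in(0,1]$ with $s\,\sigma_2(T(\zeta)_g)<1$. If $\chi$ is the characteristic polynomial of $s^2T(\zeta)_g^\top T(\zeta)_g$, the last inequality says
$$\forall t,t'\ge1:\quad\chi(t)=\chi(t')=0\ \Longrightarrow\ t=t'\ \text{ and }\ \chi'(t)\ne0 .$$
After clearing denominators, this describes $(0,r)$ by a formula in the six variables $s,\Re\zeta,\Im\zeta,g,t,t'$. Its degrees and bit-lengths are polynomial, by Cramer's rule and determinant expansion. By Theorem 2.3, $r$ is a root of a nonzero integer polynomial of polynomial degree and bit-length. The same then holds for $r-\widehat q$, and Cauchy's root bound gives $r-\widehat q\ge2^{-\mathrm{poly}}$.

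Put $\Lambda:=1+\|M\|+\widehat q\|W\|$ and $\nu:=(r-\widehat q)/(2\Lambda)$. For $\widehat M=M+\Delta W$ with $\|\Delta\|\le\widehat q$, the matrix
$$(1+\nu)\widehat M=M+(\Delta+[\nu\widehat M,0])W$$
comes from a perturbation of norm below $r$, so it is stable. For $|\zeta|\le1$, it follows that $|\det(I-\zeta\widehat M)|\ge(\nu/(1+\nu))^n$. Since $\|I-\zeta\widehat M\|\le\Lambda$,
$$\|(I-\zeta\widehat M)^{-1}\|\le\Lambda^{n-1}(1+1/\nu)^n\le2^{\mathrm{poly}} .\qquad∎$$

*Proof of Theorem 3.2.* Take unknowns $x,w\in\mathbb C^n$ and $\zeta\in\mathbb C$, subject to
$$\widehat q^{\,2}\,\Gamma(Wx)-\Gamma(w)\succeq0,\tag{3}$$
and write $y:=Mx+w$ and $p:=x-\zeta y$. By (1), condition (3) says that $w=\Delta Wx$ for some $\Delta$ in the ball. In that case $p=(I-\zeta(M+\Delta W))x$.

Consequently, $K$ fails to be universally stabilizing exactly when (3) is solvable together with
$$|\zeta|^2\le1,\qquad x^*Sx=1,\qquad p^*X_0^{-1}p=0.\tag{4}$$
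Suppose instead that $K$ is universally stabilizing, and let $\tau>0$. By homogeneity in $(x,w)$, we have $\beta^*>\tau$ exactly when (3) is solvable together with
$$(1-|\zeta|^2)\,x^*Sx-\tau\,p^*X_0^{-1}p=1.\tag{5}$$

Both systems depend on $(x,w)$ only through eight real quadratic forms. These are the three entries of the matrix in (3), the forms $x^*Sx$, $x^*X_0^{-1}x$ and $y^*X_0^{-1}y$, and the real and imaginary parts of $x^*X_0^{-1}y$. Condition (3) says that a trace and a determinant are nonnegative. Turn each inequality into an equation with a squared slack variable, and sum the squares of all equations. The result is one equation of bounded degree in at most thirteen polynomials of degree at most two. Theorem 2.2 solves it in polynomial time.

The algorithm first tests (3)–(4). If that system is infeasible, it sets $\tau:=\operatorname{tr}(SX_0)/(2n)$, which is below $\beta^*$ as $\zeta=0$ shows. It then doubles $\tau$ for as long as $\beta^*>2\tau$. By Lemma B.1 it stops after polynomially many steps, with $\tau<\beta^*\le2\tau$.

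A solution of (3) and (5) now gives, through (1), a perturbation $\Delta$ of rank at most two with $\beta(M+\Delta W)>\tau$. Lemma 3.1 yields
$$\tau\le J(K,C+\Delta)\le\phi(K)\le18n\beta^*\le36n\tau.\qquad∎$$

## Appendix C: Stability Margin Analysis

**Lemma C.1.** *If $L\in\mathbb C^{n\times n}$ and $\|L\|<1$, then*
$$\Re\operatorname{tr}\big((L^*-L)L(I-L)^{-1}\big)\le4\|L\|_F^2 .$$

*Proof.* Write $D:=I-L=H_1+iH_2$ with $H_1,H_2$ Hermitian, so that $H_1\succ0$. Let $t_1,\dots,t_n$ be the eigenvalues of $H_1^{-1/2}H_2H_1^{-1/2}$. The matrix $D^*D^{-1}$ has eigenvalues $(1-it_j)/(1+it_j)$, and $\operatorname{tr}(D-D^*)$ is imaginary. The left-hand side therefore equals
$$\Re\operatorname{tr}\big((D-D^*)(D^{-1}-I)\big)=n-\Re\operatorname{tr}(D^*D^{-1})=2\sum_j\frac{t_j^2}{1+t_j^2}.$$

Suppose the $j$-th largest eigenvalue $t$ is positive. Then $x^*H_2x\ge t\,x^*H_1x$ on a subspace of dimension $j$. For unit $x$ in this subspace, $x^*Dx$ lies in the half-plane $\{\Im z\ge t\,\Re z\}$, whose distance from $1$ is $t/\sqrt{1+t^2}$. Hence
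$$|Lx|\ge|1-x^*Dx|\ge t/\sqrt{1+t^2},$$
and so $\sigma_j(L)^2\ge t^2/(1+t^2)$. The positive eigenvalues thus contribute at most $2\|L\|_F^2$. The same argument applies to the negative ones. ∎

*Proof of Theorem 3.4.* The lower bound is the case $\Delta=0$. For the upper bound, let $\langle F_1,F_2\rangle$ be the mean of $\operatorname{tr}(F_1^*F_2)$ over the unit circle, with associated norm $\|\cdot\|_2$. Take $T$ as in (2). Unit weights give $S=W^\top W$, so $J(K,C)=\|T\|_2^2$.

Fix $\Delta$ in the ball, and put $\rho:=1-\eta$ and $L:=\Delta T$. By the maximum principle, $\|L(\zeta)\|\le\rho$ on the closed disc. By (2), $M+\Delta W$ is stable and
$$J(K,C+\Delta)=\|T+TZ\|_2^2,\qquad Z:=L(I-L)^{-1}.$$

Since $Z-L=LZ$, we have $\|Z-L\|_2\le\rho\|Z\|_2$. Expanding the square gives
$$(1-\rho^2)\|Z\|_2^2\le2\Re\langle L,Z\rangle-\|L\|_2^2 .$$
The function $\operatorname{tr}(LZ)$ is analytic on the closed disc and vanishes at zero, so its mean on the circle is zero. Subtracting it and applying Lemma C.1 pointwise gives $\Re\langle L,Z\rangle\le4\|L\|_2^2$. Therefore
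$$(1-\rho^2)\|Z\|_2^2\le7\|L\|_2^2\le7\,\widehat q^{\,2}\|T\|_2^2 .$$
Finally, $\|TZ\|_2\le(\rho/\widehat q)\|Z\|_2$, so
$$J(K,C+\Delta)\le\frac{\big(\sqrt{1-\rho^2}+\sqrt7\rho\big)^2}{1-\rho^2}\,\|T\|_2^2\le\frac{8}{1-\rho^2}\,\|T\|_2^2\le\frac8\eta\,J(K,C).\qquad∎$$

## Appendix D: Hardness Analysis

### D.1 Signing the Graph

A *signing* of a graph is a symmetric matrix $\Sigma$ with entries $\pm1$ on the edges and $0$ elsewhere. A vector is *$d$-sparse* if it has at most $d$ nonzero entries. The next lemma is what allows a margin close to $1/d$.

**Lemma D.1.** *Fix $k\ge1$. Given a graph $G_0$ with degrees at most $d$, where $d\ge2$, one can find in polynomial time an induced subgraph $G$ with $\alpha(G)\ge\alpha(G_0)/2$ and a signing $\Sigma$ of $G$ such that*
$$|\Sigma v|\le(4k+4)\,d^{1/2+1/k}\,|v|\qquad\text{for all $d$-sparse }v .$$

*Proof.* Let $G_0$ have $N_0$ vertices, and let $\Sigma_0$ be a uniformly random signing of it. Then $\mathbb E(\Sigma_0^{2k})_{ii}$ counts the closed walks of length $2k$ from $i$ that use each edge an even number of times. In such a walk at most $k$ steps reach a new vertex, each with at most $d$ choices. Every other step has at most $k+1$ choices. There are at most $2^{2k}$ patterns of new and old steps, so
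$$\mathbb E(\Sigma_0^{2k})_{ii}\le\mu:=(2k+2)^{2k}d^k .$$

Conditional expectations of $\operatorname{tr}\Sigma_0^{2k}$ can be computed by listing at most $N_0^{2k}$ walks. Fixing the signs one at a time, we therefore find a signing with $\operatorname{tr}\Sigma_0^{2k}\le N_0\mu$.

Delete every vertex $i$ with $(\Sigma_0^{2k})_{ii}>2(d+1)\mu$. This removes at most $N_0/(2d+2)\le\alpha(G_0)/2$ vertices. Let $G$ be the remaining graph and $\Sigma$ the corresponding principal submatrix. For a $d$-sparse unit vector $v$ supported on $G$, Jensen's inequality and $\Sigma_0^{2k}\succeq0$ give
$$|\Sigma v|^{2k}\le v^\top\Sigma_0^{2k}v\le\sum_{i\in\operatorname{supp}v}(\Sigma_0^{2k})_{ii}\le4d^2\mu .\qquad∎$$

### D.2 Simultaneous Resonance

Let $G$ have $N$ vertices and degrees at most $d$, where $d\ge2$. Suppose a signing $\Sigma$ and a rational $a>0$ satisfy
$$a|\Sigma v|\le|v|\qquad\text{for all $d$-sparse }v.\tag{6}$$
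Let $x_j,y_j\in\mathbb R^{3N}$ be the columns of
$$X:=\begin{bmatrix}I\\I+a\Sigma\\0\end{bmatrix},\qquad Y:=\begin{bmatrix}I\\0\\I-a\Sigma\end{bmatrix}.$$
Then
$$Y^\top X=I,\qquad X^\top X-Y^\top Y=4a\Sigma,\qquad X^\top X+Y^\top Y=4I+2a^2\Sigma^2 .\tag{7}$$
In particular, $\kappa_j:=|x_j|^2=|y_j|^2$ lies in $[2,3]$. For a real $3N\times3N$ contraction $V$, define the *defect* of vertex $j$ by
$$\delta_j(V):=\kappa_j-y_j^\top Vx_j\ge0 .$$

**Lemma D.2.** *Let $U$ be a set of vertices spanning $e(U)$ edges. If $e(U)=0$, some contraction has zero defect throughout $U$. In general, every contraction satisfies*
$$\sum_{j\in U}\delta_j(V)\ge\tfrac43\,a^2\,e(U).$$

*Proof.* If $e(U)=0$, then by (7) the families $(x_j)_{j\in U}$ and $(y_j)_{j\in U}$ have the same Gram matrix. An orthogonal matrix therefore maps the first to the second.

For the inequality, put
$$\widetilde X:=\begin{bmatrix}VX\\(I-V^\top V)^{1/2}X\end{bmatrix},\qquad\widetilde Y:=\begin{bmatrix}Y\\0\end{bmatrix}.$$
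These have the same Gram matrices as $X$ and $Y$. Column $j$ of $\widetilde X-\widetilde Y$ has squared length $2\delta_j$, and the symmetric part of $(\widetilde X-\widetilde Y)^\top(\widetilde X+\widetilde Y)$ is $4a\Sigma$.

Obtain $\Sigma_U$ from $\Sigma$ by zeroing the rows and columns outside $U$. Each of its columns $v$ is $d$-sparse, so (6) and (7) give
$$|(\widetilde X+\widetilde Y)v|^2\le2|Xv|^2+2|Yv|^2\le12|v|^2 .$$
By Cauchy–Schwarz over the columns in $U$,
$$4a\|\Sigma_U\|_F^2=\operatorname{tr}\big((\widetilde X-\widetilde Y)^\top(\widetilde X+\widetilde Y)\Sigma_U\big)\le\Big(2\sum_{j\in U}\delta_j\Big)^{1/2}\sqrt{12}\,\|\Sigma_U\|_F .$$
Since $\|\Sigma_U\|_F^2=2e(U)$, the claim follows. ∎

The LQR cost of our instance will be close to a multiple of
$$\Psi(V):=\sum_{j=1}^N\frac{\kappa_j^2}{2\kappa_j+\delta_j(V)/\eta}.$$
The $j$-th term is at most $\min\{3/2,\,9\eta/\delta_j\}$, and it is at least $1$ when $\delta_j=0$.

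**Lemma D.3.** *If $27\eta\ln d\le a^2$, then $\alpha(G)\le\max_{\|V\|\le1}\Psi(V)\le4\alpha(G)$.*

*Proof.* Write $\alpha:=\alpha(G)$. The lower bound follows from Lemma D.2 applied to a largest independent set.

For the upper bound, fix $V$ and order the defects as $\delta_{(1)}\le\dots\le\delta_{(N)}$. For $\ell>2\alpha$, Turán's theorem shows that the first $\ell$ vertices span at least $(\ell^2/\alpha-\ell)/2\ge\ell^2/(4\alpha)$ edges. Lemma D.2 then gives $\delta_{(\ell)}\ge a^2\ell/(3\alpha)$. Since $N\le(d+1)\alpha\le2d\alpha$,
$$\Psi(V)\le3\alpha+\frac{27\eta\alpha}{a^2}\sum_{2\alpha<\ell\le N}\frac1\ell\le3\alpha+\frac{27\eta\ln d}{a^2}\,\alpha\le4\alpha.\qquad∎$$

### D.3 Realization as a Closed Loop

**Lemma D.4.** *Given the data of Section D.2, a rational $\eta\in(0,\frac14]$ and $n\ge6N$, one can construct in polynomial time a rational $q>0$ and a stable, invertible $M\in\mathbb Q^{n\times n}$ with the following properties.*

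1. *For $|z|=1$, $\ q\|(zI-M)^{-1}\|\le1-\eta$.*
2. *There is a linear map $E\mapsto V(E)$, taking the real $n\times n$ contractions onto the real $3N\times3N$ contractions, such that every real contraction $E$ satisfies*
$$\Big|\,q\eta\sum_{t\ge0}\|(M+qE)^t\|_F^2-\Psi(V(E))\Big|\le\frac1{10}.$$

*Proof.* All constants in $O(\cdot)$ are absolute. Let $h:=c_0\eta/n^3$, where $c_0>0$ is a sufficiently small absolute rational constant, and let $q:=h^3$.

**Construction.** Identify $\mathbb C^{3N}\otimes\mathbb C^2$ with the first $6N$ coordinates of $\mathbb C^n$, and put $u:=(1,i)^\top/\sqrt2$. For $1\le j\le N$, define
$$\Pi_j:=x_jy_j^\top\otimes uu^*,\qquad\Pi_{-j}:=\overline{\Pi_j},\qquad\lambda_{\pm j}:=1-(1+2\eta)\kappa_jq\pm ijh^2 .$$
Since $Y^\top X=I$ and $u^\top u=0$, these are rank-one projections whose pairwise products vanish, and $\|\Pi_{\pm j}\|=\kappa_j$. Set $\Pi_0:=I-\sum_{j\ne0}\Pi_j$, which has norm $O(n)$, and $\lambda_0:=\frac14$. The matrix
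$$M:=\sum_{j=-N}^N\lambda_j\Pi_j$$
is real, rational and invertible. Its resolvent is $\sum_j\Pi_j/(z-\lambda_j)$.

**Margin.** For $j\ge1$,
$$1-|\lambda_{\pm j}|\ge\tfrac12(1-|\lambda_j|^2)=q\big((1+2\eta)\kappa_j+O(n^2h)\big)>0,$$
so $M$ is stable. A point $z$ of the unit circle is within $h^2/3$ of at most one $\lambda_j$. The other terms of the resolvent have total norm $O(n/h^2)$. Hence
$$q\|(zI-M)^{-1}\|\le\frac1{1+2\eta}+O(n^2h).$$
For $\eta\le\frac14$ we have $1/(1+2\eta)\le1-\frac43\eta$, and the first claim follows.

**Perturbed spectrum.** Let $\widetilde M:=M+qE$, with $E$ a real contraction. The resolvent of $M$ is $O(n/h^2)$ on each circle $|z-\lambda_j|=h^2/3$ with $j\ne0$, and it is $O(n)$ on $|z|=\frac12$. By a Neumann series, the same bounds hold along the segment from $M$ to $\widetilde M$. Each small circle therefore encloses one simple eigenvalue $\widetilde\lambda_j$ of $\widetilde M$, and the remaining eigenvalues lie in $|z|<\frac12$.

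On the small circles the two resolvents differ by $O(n^2/h)$. Integrating around them shows that the spectral projections satisfy $\|\widetilde\Pi_j-\Pi_j\|=O(n^2h)$. Evaluating $\operatorname{tr}(\Pi_j\widetilde M\widetilde\Pi_j)$ in two ways gives
$$(\widetilde\lambda_j-\lambda_j)\operatorname{tr}(\Pi_j\widetilde\Pi_j)=q\operatorname{tr}(\Pi_jE\widetilde\Pi_j).$$
As $\Pi_j$ has trace norm at most $3$, we conclude that
$$\widetilde\lambda_j=\lambda_j+q\big(\operatorname{tr}(\Pi_jE)+O(n^2h)\big).$$

Let $V(E)$ be the entrywise real part of the compression $(I\otimes u)^*E(I\otimes u)$. It is a contraction, and every real contraction $V$ arises from $E=V\otimes I_2$ padded with zeros. Moreover, $\Re\operatorname{tr}(\Pi_{\pm j}E)=y_j^\top V(E)x_j$. Since $|\widetilde\lambda_j-1|^2=O(n^2h^4)$,
$$1-|\widetilde\lambda_{\pm j}|^2=2q\big(2\eta\kappa_j+\delta_j(V(E))+O(n^2h)\big)>0.\tag{8}$$

**Cost.** Write
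$$\widetilde M^t=\sum_{j\ne0}\widetilde\lambda_j^{\,t}\,\widetilde\Pi_j+\mathcal R_t .$$
The contour $|z|=\frac12$ gives $\|\mathcal R_t\|_F=O(n^{3/2}2^{-t})$. The terms of $\sum_t\|\widetilde M^t\|_F^2$ that involve $\mathcal R_t$ thus total $O(n^3)$.

For $j\ne l$ we have
$$\big|1-\widetilde\lambda_j\overline{\widetilde\lambda_l}\big|\ge|\widetilde\lambda_j-\widetilde\lambda_l|\ge h^2/3 .$$
Summing the geometric series, the cross terms between modes total $O(n^2/h^2)$.

The diagonal terms are $\|\widetilde\Pi_j\|_F^2/(1-|\widetilde\lambda_j|^2)$. Since $\widetilde\Pi_{\pm j}$ has rank one, $\|\widetilde\Pi_{\pm j}\|_F=\kappa_j+O(n^2h)$. Adding the terms for $j$ and $-j$ and using (8),
$$q\eta\sum_t\|\widetilde M^t\|_F^2=\sum_{j=1}^N\frac{\kappa_j^2+O(n^2h)}{2\kappa_j+\delta_j/\eta+O(n^2h/\eta)}+O(n^3h)=\Psi(V(E))+O(n^3h/\eta).$$
The error is $O(c_0)$, which proves the second claim. ∎

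**Lemma D.5.** *Let $M$ and $q$ be as in Lemma D.4. One can construct in polynomial time an instance with unit weights, with $B$ either zero or invertible, in which $K=K^*(C)$ has margin $\eta$ and*
$$J(K,C+\Delta)=b\sum_{t\ge0}\|(M+qE)^t\|_F^2,\qquad E:=\Delta W/q,$$
*for a known $b\in\{1,\frac{25}{16}\}$. As $\Delta$ ranges over the ball, $E$ ranges over exactly the real contractions. If $B=0$, then $K$ minimizes $\phi$.*

*Proof.* For $B=0$, take $A:=M$, $K:=0$, $\widehat q:=q$ and $b:=1$. Any other gain faces the same closed loops $M+qE$ through $\Delta=[qE,0]$, and has $S\succeq I$. Hence $K=0$ minimizes both the nominal cost and $\phi$.

For invertible $B$, take $K:=\frac34I$ and $\widehat q:=\frac45q$. Solve the linear equation $P=M^\top PM+\frac{25}{16}I$, whose solution is positive definite, and set
$$B:=\tfrac34(M^\top P)^{-1},\qquad A:=M+BK .$$
Then $K=B^\top PM$, so $(I+B^\top PB)K=B^\top PA$. Together with $P=M^\top PM+I+K^\top K$ and the stability of $M$, this identifies $P$ as the stabilizing Riccati solution. Thus $K=K^*(C)$.

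Here $S=W^\top W=\frac{25}{16}I$, so $b=\frac{25}{16}$ and $\frac45W$ is an isometry. It follows that $\|E\|\le1$ on the ball, and that each contraction $E$ arises from $\Delta=\frac{16}{25}qEW^\top$. In both constructions the margin follows from Lemma D.4(1). ∎

### D.4 Completing the Reduction

*Proof of Proposition 3.6.* Apply Lemma D.1 and take $a:=1/\lceil(4k+4)d^{1/2+1/k}\rceil$, so that (6) holds. For $d$ large in terms of $k$, the assumption $\eta\le d^{-1-3/k}$ implies $27\eta\ln d\le a^2$ and $\eta\le\frac14$. With $\upsilon:=q\eta/b$, Lemmas D.3–D.5 give
$$\alpha(G)-\tfrac1{10}\le\upsilon\,\phi(K)\le4\alpha(G)+\tfrac1{10}.$$
The claim follows from $\alpha(G_0)/2\le\alpha(G)\le\alpha(G_0)$ and $\alpha(G_0)\ge1$. ∎

*Proof of Theorem 3.5.* Choose $k$ so that $\xi:=(1+3/k)(1-\epsilon)<1$. By Proposition 3.6, a $\gamma$-approximation of $\phi(K)$ yields a $15\gamma$-approximation of $\alpha(G_0)$.

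For part 1, given a graph on $N_0$ vertices with $N_0$ large, take
$$d:=N_0,\qquad\eta:=1/\lceil d^{1+3/k}\rceil,\qquad n:=\lceil\eta^{-1/c}\rceil .$$
Then $n$ is polynomial in $N_0$, $n\ge6N_0$, and $\eta\ge n^{-c}$. The ratio $15n^{c(1-\epsilon)}$ is $O(N_0^{\xi})$, which is NP-hard by Theorem 2.4(a).

For part 2, take $d:=\lfloor\eta^{-1/(1+3/k)}\rfloor$, a graph with degrees at most $d$, and $n:=6N_0$. The ratio $15\eta^{-(1-\epsilon)}$ is at most $15(d+1)^{\xi}$. For small enough $\eta$, this is NP-hard by Theorem 2.4(b). ∎

## Appendix E: Local Maxima

*Proof of Corollary 5.1.* Let $G$ be the star on $N$ vertices with center $1$, and let $\Sigma$ be its adjacency matrix. Take $a:=1/N$, which satisfies (6), and $\eta:=a^2/(100N)$. Lemmas D.4 and D.5 give an instance with $n=6N$ in which
$$f(\Delta):=(q\eta/b)\,J(K,C+\Delta)$$
is within $0.1$ of $\Psi$ throughout the ball. The defects are continuous functions of $\Delta$.

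Let $\Omega$ be the compact subset of the ball on which $\delta_1\le a^2/3$. Lemma D.2, applied to each edge, shows that every leaf has defect at least $a^2$ on $\Omega$. Any term of $\Psi$ with defect at least $a^2/3$ is at most $0.27/N$. Therefore $f<2$ on $\Omega$, and $f\le0.37$ at the points where $\delta_1=a^2/3$. On the other hand, some point has $\delta_1=0$, and there $f\ge0.9$.

A maximizer of $f$ on $\Omega$ thus has $\delta_1<a^2/3$. It is a local maximizer on the ball, and its value is below $2$. The leaves form an independent set, so the global maximum of $f$ is at least $N-1.1$. The ratio is at least $(N-2)/2=n/12-1$. ∎
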